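# The Price of an Unknown Parameter Radius in Adaptive Prescribed-Time Control of a Class of Strict-Feedback Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adaptive prescribed-time controllers for strict-feedback systems need no bound on a fast time-varying parameter. This paper studies what that freedom costs in input amplitude. Let $U(\delta)$ be the worst-case peak input of one controller, from the state $[\xi,0,\dots,0]^\top$ with $\xi>0$, over all parameters of norm at most $\delta$. Suppose that the order is $n\ge2$ and that one parameter direction enters only the first equation, through a regressor no smaller than a positive nondecreasing function $\varphi(x_1)$. We prove that every causal controller obeys

$$\int_0^\infty\Big(\frac{\delta}{U(\delta)}\Big)^{\frac1{n-1}}d\delta\le c_n\int_\xi^\infty\varphi(r)^{-\frac n{n-1}}\,dr$$

with an explicit $c_n$. Suppose in addition that $\varphi$ bounds the first regressor from above, that $\varphi(r)/r$ is nondecreasing, and that the other regressors grow at most linearly in $x_2,\dots,x_n$. Then a switching feedback shows that $c_n$ is best possible, for every order and every deadline. In this class a known radius costs an input of order $\delta^n$. With an unknown radius, order $\delta^n(\ln\delta)^{a}$ is attainable if and only if $a>n-1$. Without the growth restriction, there are smooth second-order plants on which the loss exceeds any preassigned function of the known-radius cost.

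**Index Terms:** Adaptive control, prescribed-time control, time-varying parameters, fundamental limitations.

## I. Introduction

Prescribed-time control regulates a state to zero by a deadline that the user selects. The time-varying feedback of [1] does so for systems in normal form. Later designs cover strict-feedback-like systems [2] and strict-feedback systems with unknown constant parameters [3].

Time-varying parameters are harder to handle, because their past does not reveal their future. The congelation of variables method of Chen and Astolfi [4] treats them when the radius of the parameter set is known. Ye and Song [5] proposed a prescribed-time scheme that estimates this radius online and admits fast or abrupt variation. Deadzone-adapted control [6] and funnel control [7] also work without a bound on the uncertainty.

The conclusion of [5] about the input is qualitative: it is bounded and tends to zero. The natural strengthening would be one adaptive controller whose input is, for every radius, within a constant factor of that of the best controller designed for that radius.

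The converse results known to us do not decide whether this is possible. For prescribed-time control, [8] concerns measurement noise, and [9] bounds the time integral of the feedback gain, a different quantity from the input. For adaptive control, [10] determines how much uncertainty a discrete-time feedback can tolerate, and [11] compares particular robust and adaptive backstepping designs. Ho [12] recently found the exact minimax state peak for a scalar discrete-time plant with a constant pole in a known interval. Closest to our question, Feuer and Goodwin [13] showed that, for linear plants whose only uncertainty is a constant parameter, adaptive control can come arbitrarily close to the performance available with a known plant.

We show that the strengthening fails for mismatched time-varying parameters, and we compute the loss. Each time the parameter grows by a fixed factor, $x_1$ drifts outward until the input has acted through $n-1$ integrators. A controller that knows the radius pays for this drift once. A controller that does not can be made to pay at every scale, so it must react fast enough to make the drifts summable. The resulting constraint resembles the Kraft inequality in universal coding of the integers [14] and the logarithmic cost of adaptation in statistics [15].

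The paper makes three contributions.

- When one parameter direction acts only on the first equation (Assumption 2), we derive an integral constraint linking effort and overshoot. It binds every causal controller, including one that measures the parameter.
- Under additional growth bounds (Assumption 3), we show that the constant in this constraint is sharp, and we characterize the attainable growth rates of the effort. The price of an unknown radius in $[1,\Delta]$ is a factor of order $(\ln\Delta)^{n-1}$.
- We construct smooth second-order plants, within the model of [5], on which the price is arbitrarily large.

The design uses state and time scaling as in [1], [2], [5], switching when a monitored bound fails as in [16], and a barrier feedback from funnel control [7]. The proofs do not rely on the theorems of these papers.

Section II states the problem and three lemmas. Section III gives the controller, and Section IV contains the results and their proofs. Section V treats the two examples of [5], and Section VI concludes.

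*Notations:* $\|\cdot\|$ is the Euclidean norm, $\|\cdot\|_\infty$ is the maximum or essential supremum norm, and $r_+=\max\{r,0\}$. Differential relations hold almost everywhere. Throughout,

$$m=n-1,\qquad A=\frac mn\,(m!)^{1/m},\qquad c_n=\frac nm\Big(\frac n{m!}\Big)^{1/m}=\frac{n^{1/m}}{A}.$$

## II. Problem Formulation and Some Preliminaries

### A. Problem Formulation

We study the plant of [5], of order $n\ge2$:

$$\begin{aligned}\dot x_i&=x_{i+1}+\phi_i^\top(x_1,\dots,x_i)\,\theta(t),\qquad i<n,\\ \dot x_n&=b(t)u+\phi_n^\top(x_1,\dots,x_n)\,\theta(t).\end{aligned}\tag{1}$$

The regressors $\phi_i$ are smooth and vanish at the origin. The deadline $T>0$ is fixed.

**Assumption 1.** The parameters $\theta$ and $b$ are piecewise continuous on $[0,T)$, $\theta$ is bounded, and $b(t)\ge1$. We call $\sup_t\|\theta(t)\|$ the *radius* of the pair $(\theta,b)$.

**Remark 1.** The condition $b\ge\underline b>0$ reduces to $b\ge1$ on taking $\underline b\,u$ as the input. In [5] the center of the parameter set is also unknown. Our lower bounds hold even when the center is known to be zero, and our controller works for every bounded $\theta$.

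**Assumption 2.** There are a unit vector $\theta_0$ and a locally Lipschitz nondecreasing function $\varphi$ on $[0,\infty)$, with $\varphi(0)=0$ and $\varphi>0$ elsewhere, such that

$$\phi_1^\top(r)\theta_0\ge\varphi(r)\quad(r\ge0),\qquad \phi_i^\top\theta_0\equiv0\quad(i\ge2).$$

**Assumption 3.** For the same $\varphi$, the ratio $\varphi(r)/r$ is nondecreasing, and for some nondecreasing function $\gamma$,

$$\|\phi_1(x_1)\|\le\varphi(|x_1|),\qquad\|\phi_i\|\le\gamma(|x_1|)\sum_{j\le i}|x_j|\quad(i\ge2).$$

**Remark 2.** Assumptions 2 and 3 hold with $\varphi(r)=r$ for the benchmark of [5]. They also hold for the general linear triangular uncertainty $\phi_i^\top\theta=\sum_{j\le i}\theta_{ij}(t)x_j$.

Fix $\xi>0$. Unless stated otherwise, $x(0)=[\xi,0,\dots,0]^\top$.

**Definition 1.** A *controller* $K$ assigns a measurable input on $[0,T)$ to every pair $(\theta,b)$ satisfying Assumption 1. It is causal: if two pairs agree on $[0,t)$, their inputs agree almost everywhere on $[0,t)$.

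This includes every deterministic well-posed feedback, whether static, dynamic, switching or delayed. The controller may know the $\phi_i$ and the past and present values of the parameters.

**Definition 2.** Suppose that, for every pair of radius at most $\delta$, the solution under $K$ exists on $[0,T)$ and tends to zero as $t\to T$. The *effort* $U_K(\delta)$ is the supremum of $\|u\|_\infty$ over these pairs, and $M_K(\delta)$ is the supremum of $x_1(t)$ over these pairs and all $t$. Otherwise we set $U_K(\delta)=\infty$. We call $K$ *universal* if $U_K(\delta)<\infty$ for all $\delta$.

The function $U_K$ is nondecreasing. It is positive because $\theta=0$ and $u=0$ leave the state at rest.

**Objective.** We compare the effort of a single controller with

$$U^*(\delta)=\inf_K U_K(\delta),$$

the least effort when the radius is known. The comparison involves

$$Z(R)=\int_\xi^R\varphi(r)^{-n/m}\,dr,\qquad \xi\le R\le\infty.$$

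Assumption 3 implies $Z(\infty)<\infty$.

### B. Useful Lemmas

The first lemma converts a bound on the input into a forced overshoot.

**Lemma 1.** Let Assumptions 1 and 2 hold, and let $U_K(\Delta)<\infty$. Let $\alpha:[0,s_*]\to(0,\Delta]$ be nondecreasing and piecewise continuous. Let $W$ have a Lipschitz derivative of order $m-1$ and satisfy

$$W^{(m)}\ge U_K(\alpha),\qquad W^{(j)}(0)\ge0\quad(0\le j<m),\qquad W\le\alpha .$$

Then $\int_0^{s_*}(\alpha-W)\,ds\le Z(M_K(\Delta))$.

*Proof:* See Appendix I. ∎

The second lemma supplies a ramp that rises at the maximal rate and then settles.

**Lemma 2.** There is a $C^{m-1}$ function $p:\mathbb R\to[0,\infty)$ such that $p^{(m-1)}$ is $1$-Lipschitz, $p(s)=0$ for $s\le0$, $p(s)=1$ for large $s$, and

$$\int_0^\infty(1-p(s))_+\,ds=A .$$

For $m=1$ one can take $p(s)=\min\{s_+,1\}$.

*Proof:* See Appendix II. ∎

The third is the standard estimate of funnel control [7].

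**Lemma 3.** Let $a,c,\beta,b_0>0$. On an interval starting at $\tau_0$, suppose that $|S|<c$ and

$$S'=a\,(bv+E),\qquad v=-\frac{\beta S}{c-|S|},\qquad b\ge b_0,\qquad|E|\le\bar E .$$

Then $|v|\le\max\{|v(\tau_0)|,\bar E/b_0\}$.

*Proof:* The magnitude $|v|$ is an increasing function of $|S|$, and $|S|$ decreases wherever $|v|>\bar E/b_0$. ∎

## III. Prescribed-Time Control Design

Assumptions 1–3 hold in this section. The design applies to every initial state with $0<\|x(0)\|_\infty\le\xi$. If $x(0)=0$, we take $u=0$.

### A. System Transformation

Put $\lambda=\|x(0)\|_\infty/\xi$ and $\nu=1-t/T$. Define

$$\tau=-T\ln\nu,\qquad x_i=\lambda\nu^{\,n+2-i}y_i,\qquad u=\lambda\nu v.\tag{2}$$

Then $\tau\in[0,\infty)$ and $\|y(0)\|_\infty=\xi$. Writing a prime for $d/d\tau$, we obtain

$$y_i'=y_{i+1}+f_i\quad(i<n),\qquad y_n'=bv+f_n,\qquad f_i=\frac{n+2-i}{T}\,y_i+\frac{\phi_i^\top\theta}{\lambda\nu^{\,n+1-i}}.$$

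Since $\lambda,\nu\le1$, Assumption 3 gives, for radius at most $\delta$,

$$\begin{aligned}|f_1|&\le\tfrac{n+1}T|y_1|+\delta\varphi(|y_1|),\\ |f_i|&\le\big(\tfrac{n+1}T+\delta\gamma(|y_1|)\big)\sum_{j\le i}|y_j|\qquad(i\ge2).\end{aligned}\tag{3}$$

By (2), it suffices to keep $y$ and $v$ bounded.

### B. Schedule and Smoothed Radius Estimate

Choose $q\in(1,2]$ and a finite $\bar R>\xi$. Set

$$\kappa=1-\frac1q,\quad\beta=\frac{1-q^{-1/n}}q,\quad\Lambda=1+\frac4\beta,\quad\eta=\frac{\kappa^2\varphi(\xi)}{\Lambda^{mn/2}},\quad\eta_i=\eta q^{-i/n}.$$

Then

$$\eta\le\kappa\varphi(\xi)/5,\qquad\eta_n=\eta/q,\qquad\eta_i-\eta_{i+1}\ge\eta\beta\quad(1\le i\le m).\tag{4}$$

The controller runs in stages $k=0,1,\dots$, which start at times $0=\tau_0<\tau_1<\cdots$. Stage $k$ uses a radius estimate $d_k$, a reaction rate $L_k$ and a bound $R_k$ for $|y_1|$. Write $a_0=d_0$ and $a_k=d_k-d_{k-1}$ for $k\ge1$. Given $h\ge8$, these sequences form an *$h$-schedule* if:

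- **(S1)** $d_k=d_0q^k$ and $d_0\ge h$.
- **(S2)** $L_k$ is nondecreasing and $L_k\ge hd_k$.
- **(S3)** $\xi=R_{-1}<R_0<R_1<\dots\le\bar R$ and $\int_{R_{k-1}}^{R_k}dr/\varphi(r)>Aa_k/L_k$.

Any finite initial part of a schedule with $R_k<\bar R$ can be completed by taking the later rates large enough.

In stage $k$, define a smoothed estimate $w$ and an envelope $\rho$ by

$$w(\tau)=\sum_{j\le k}a_j\,p\big(L_j(\tau-\tau_j)\big),\qquad\int_{\rho(\tau)}^{R_k}\frac{dr}{\varphi(r)}=\sum_{j\le k}\frac{a_j}{L_j}\int_{L_j(\tau-\tau_j)}^\infty(1-p)_+\,ds .$$

By Lemma 2 and (S3), $\xi<\rho\le R_k$, and $\rho$ jumps strictly upward when a new stage starts. The functions $w,\dots,w^{(m-1)}$ do not jump. Since $\sum_{j\le k}a_j=d_k$, within stage $k$ we have

$$\rho'\ge(d_k-w)\varphi(\rho),\qquad|w^{(m)}|\le\Sigma_k:=\sum_{j\le k}a_jL_j^m.\tag{5}$$

### C. Filter Variables, Control Law and Update Rule

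Let $\sigma(r)=\operatorname{sgn}(r)\varphi(|r|)$. In stage $k$, put $\omega_l=\Lambda^lL_k$, $\Pi_1=1$ and $\Pi_{l+1}=\omega_l\Pi_l$. For $1\le i\le m$, define

$$z_i=y_{i+1}+w^{(i-1)}\sigma(y_1),\qquad S_i=\sum_{l\le i}\frac{z_l}{d_k\Pi_l},$$

and let $S_0=0$. The control law is

$$v=-\frac{\beta S_m}{\eta_m-|S_m|}.\tag{6}$$

Stage $k+1$ starts at the first time at which

$$|y_1|=\rho\qquad\text{or}\qquad|S_i|=\eta_i\ \text{ for some }i<m.\tag{7}$$

**Proposition 1.** There is $h\ge8$, depending only on $n,T,\xi,\varphi,\gamma,q,\bar R$ and the ramp $p$, such that the following holds for every $h$-schedule. If the radius is at most $d_N/q$, then no stage beyond $N$ occurs, the solution exists for all $\tau\ge0$, and

$$|y_1|\le R_N,\qquad|v|\le\max\{1,\bar U_N\},\qquad\bar U_N:=q\,\varphi(R_N)\,\Sigma_N.\tag{8}$$

Moreover, $\|y\|$ is bounded by a constant depending only on $N$ and the design. In particular, the controller is universal, and $x(t)\to0$ and $u(t)\to0$ as $t\to T$.

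The proof is given in Section IV-C.

**Remark 3.** The controller measures only the state and switches finitely often. For an initial state with $\|x(0)\|_\infty>\xi$, use the design for the least number $2^j\xi\ge\|x(0)\|_\infty$. This gives $\|x(t)\|\le C(\delta,j)\|x(0)\|(1-t/T)$ for all initial states, which is the global prescribed-time estimate sought in [5].

If $b$ has only an unknown lower bound $b_0>0$, the proof is unchanged except that Lemma 3 replaces $\bar U_N$ by $\bar U_N/b_0$. Thus the known lower bound on $b$ assumed in [5] is not needed in this class.

## IV. Main Results & Stability Analysis

### A. Main Theorems

**Theorem 1 (Integral Constraint).** Under Assumptions 1 and 2, every controller with $U_K(\Delta)<\infty$ satisfies

$$\int_0^\Delta\Big(\frac{\delta}{U_K(\delta)}\Big)^{1/m}d\delta\le c_n\,Z\big(M_K(\Delta)\big).\tag{9}$$

Hence, for every controller, the integral over $(0,\infty)$ is at most $c_nZ(\infty)$. Both statements also hold for $T=\infty$.

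The case $T=\infty$ covers asymptotic, exponential and super-exponential regulation.

**Theorem 2 (Sharpness).** Let Assumptions 1–3 hold, $T<\infty$ and $R\in(\xi,\infty]$. Let $\mathcal K_R$ be the set of universal controllers with $M_K(\delta)\le R$ for all $\delta$. Then

$$\sup_{K\in\mathcal K_R}\int_0^\infty\Big(\frac{\delta}{U_K(\delta)}\Big)^{1/m}d\delta=c_nZ(R),\tag{10}$$

and, as $\Delta\to\infty$,

$$\inf_{K\in\mathcal K_R}\ \sup_{1\le\delta\le\Delta}\frac{U_K(\delta)}{\delta^n}=(1+o(1))\Big(\frac{\ln\Delta}{c_nZ(R)}\Big)^{n-1}.\tag{11}$$

Both values are approached by the state feedbacks of Section III.

**Remark 4.** Identity (10) is a waterbed law over the radius: a small effort on one range of radii uses up a budget that is then unavailable on other ranges. Within Assumptions 1–3, the budget does not depend on $T$ or on $\phi_2,\dots,\phi_n$. Measuring the parameters does not enlarge it.

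The next result shows that the logarithmic price in (11) needs a growth condition.

**Theorem 3 (Arbitrarily Large Price).** For every nondecreasing $H:[0,\infty)\to[0,\infty)$, there is a smooth $\psi$ with $\psi(0)=0$ such that, for the plant

$$\dot x_1=x_2+\theta_1(t)x_1,\qquad\dot x_2=b(t)u+\theta_2(t)\psi(x_2)\tag{12}$$

under Assumption 1, $U^*$ is finite everywhere and every controller $K$ satisfies

$$U_K(\delta)\ge H\big(U^*(\delta)\big)\quad\text{for all sufficiently large }\delta .$$

The threshold on $\delta$ may depend on $K$.

### B. Two Corollaries

**Corollary 1 (Known Radius).** Under Assumptions 1–3, there are $c,C>0$ such that $c\delta^n\le U^*(\delta)\le C\delta^n$ for all $\delta\ge1$.

**Corollary 2 (Unknown Radius).** Under Assumptions 1–3, the following are equivalent for a nondecreasing $F:[1,\infty)\to(0,\infty)$:

1. $\int_1^\infty(\delta/F(\delta))^{1/m}d\delta<\infty$.
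2. Some universal controller has $U_K(\delta)=O(F(\delta))$ as $\delta\to\infty$.
3. Some universal controller has $U_K(\delta)=o(F(\delta))$ as $\delta\to\infty$.

**Remark 5.** In particular, effort $O(\delta^n(\ln\delta)^a)$ is attainable exactly when $a>n-1$. Taking $F=U_K$ shows that every universal controller is beaten at large radii by another one, by a factor tending to infinity. No adaptive design for this class has an optimal growth rate.

### C. Stability and Effort Analysis

**Proof of Theorem 1.** Write $U=U_K$. For a nonempty finite set $\mathcal D\subset(0,\Delta]$, let

$$G(s)=\max_{\delta\in\mathcal D}\Big[\delta-\frac{s^m}{m!}U(\delta)\Big],\qquad s\ge0 .$$

This function is continuous and strictly decreasing, with a unique zero $s_*>0$. For $0\le s\le s_*$, let $\alpha(s)$ be the largest maximizer in $G(s_*-s)$. Because $U$ is nondecreasing, $\alpha$ is a nondecreasing step function. Off its jumps,

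$$\frac d{ds}G(s_*-s)=\frac{(s_*-s)^{m-1}}{(m-1)!}\,U(\alpha(s)).$$

Define

$$W(s)=\int_0^s\frac{(s-r)^{m-1}}{(m-1)!}\,U(\alpha(r))\,dr .$$

Replacing $s-r$ by $s_*-r$ gives $W(s)\le G(s_*-s)\le\alpha(s)$, so Lemma 1 applies. By Fubini's theorem,

$$Z(M_K(\Delta))\ge\int_0^{s_*}\Big[\alpha(s)-\frac{(s_*-s)^m}{m!}U(\alpha(s))\Big]ds=\int_0^\infty G(s)_+\,ds .$$

Let $\mathcal D$ increase to the set of rationals in $(0,\Delta]$. By monotone convergence the inequality holds for the limit $G_\infty$. Approximating from below and using the monotonicity of $U$, we get

$$G_\infty(s)\ge\delta-\frac{s^m}{m!}U(\delta)\qquad\text{for every }\delta\in(0,\Delta].$$

Thus $G_\infty(s)>m\delta/n$ whenever $s^m<m!\,\delta/(nU(\delta))$. Integrating the lengths of these superlevel sets over the level $m\delta/n$ yields

$$\int_0^\infty(G_\infty)_+\,ds\ge\frac mn\int_0^\Delta\Big(\frac{m!\,\delta}{nU(\delta)}\Big)^{1/m}d\delta .$$

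This is (9). The integrand vanishes where $U=\infty$, so the bound on $(0,\infty)$ follows. Neither this argument nor Appendix I needs $T<\infty$. ∎

**Remark 6.** The logarithm can be forced without jumps in the parameter. Suppose $U_K(\delta)\le g\delta^n$ on $[1,\Delta]$. In Lemma 1 take

$$c=\Big(\frac{m!}{ng}\Big)^{1/m},\qquad\alpha(s)=\frac c{c-s},\qquad W=\frac\alpha n,\qquad s_*=c\Big(1-\frac1\Delta\Big).$$

Then $W^{(m)}=g\alpha^n$, and the lemma gives $g^{-1/m}\ln\Delta\le c_nZ(\infty)$.

**Proof of Proposition 1.** Let the radius be $\delta\le d_N/q$. The constants $C$ and $C_1$ below depend only on the data listed in the proposition, and not on $h$, $N$ or the schedule. We take

$$h=\max\Big\{8,\ \frac{qm\xi}\eta,\ \frac{2C_1}{\eta\beta},\ \frac{2(n+1)\bar R}{T\kappa\varphi(\xi)}\Big\},\tag{13}$$

with $C_1$ from Step 2.

*Step 1: Each stage starts with $|y_1|<\rho$ and $|S_i|\le\eta_n$ for all $i$.* At $\tau=0$ we have $|y_1|\le\xi<\rho$ and $z_i=y_{i+1}$. Hence $|S_i|\le m\xi/d_0\le\eta_n$.

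At the passage from stage $k$ to $k+1$, the envelope increases strictly, while $y$ and $z$ are continuous. The new filter variables are

$$S_i^{\rm new}=\sum_{l\le i}\mu_l(S_l-S_{l-1})=\sum_{l<i}(\mu_l-\mu_{l+1})S_l+\mu_iS_i,\qquad\mu_l=\frac1q\Big(\frac{L_k}{L_{k+1}}\Big)^{l-1}.$$

The $\mu_l$ are positive and nonincreasing, and the old values satisfy $|S_l|\le\eta$. Therefore $|S_i^{\rm new}|\le\mu_1\eta=\eta_n$.

*Step 2: Bounds in a stage $k\le N$.* During the stage, $|y_1|\le R_k$ and $|S_i|\le\eta_i$. Hence $|z_i|\le2\eta d_k\Pi_i$. Also $|w^{(i-1)}|\le Cd_kL_k^{i-1}\le Cd_k\Pi_i$. With (3), these give

$$|y_{i+1}|\le Cd_k\Pi_i\quad(1\le i\le m),\qquad|y_1'|\le Cd_N.\tag{14}$$

Put $g_i=f_{i+1}+w^{(i-1)}\frac d{d\tau}\sigma(y_1)$. Then

$$z_i'=z_{i+1}+g_i\quad(i<m),\qquad z_m'=bv+w^{(m)}\sigma(y_1)+g_m .$$

The function $\sigma$ is Lipschitz on $[-\bar R,\bar R]$, and $1=\Pi_1\le\Pi_2\le\cdots$. So (3) and (14) imply $|g_i|\le Cd_Nd_k\Pi_i$. The sums $e_i=\sum_{l\le i}g_l/(d_k\Pi_l)$ therefore satisfy $|e_i|\le C_1d_N$, and

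$$S_i'=\sum_{l\le i}\omega_l(S_{l+1}-S_l)+e_i\quad(i<m),\qquad S_m'=\frac{bv+E}{d_k\Pi_m},\tag{15}$$

where

$$E=w^{(m)}\sigma(y_1)+d_k\Pi_m\Big[\sum_{l<m}\omega_l(S_{l+1}-S_l)+e_m\Big].$$

By the choice of $\Lambda$, for $i\le m$,

$$\sum_{l<i}\omega_l|S_{l+1}-S_l|\le\frac{2\eta\omega_i}{\Lambda-1}=\frac{\eta\beta\omega_i}2.\tag{16}$$

It follows that

$$|E|\le\varphi(R_k)\Sigma_k+d_k\Pi_m\big(\eta\beta\omega_m/2+C_1d_N\big).$$

The right side is nondecreasing in $k$, so we may evaluate it at $k=N$. There, (S2) and (13) give

$$C_1d_N<\eta\beta\omega_i/2\qquad(1\le i\le m).\tag{17}$$

Use also $\beta\le1$, $\Pi_m\omega_m=\Lambda^{mn/2}L_N^m$ and $\Sigma_N\ge\kappa d_NL_N^m$. We obtain

$$|E|\le\varphi(R_N)\Sigma_N+\kappa^2\varphi(\xi)d_NL_N^m\le(1+\kappa)\varphi(R_N)\Sigma_N\le\bar U_N .$$

Step 1 and (4) give $|v|\le1$ at the start of the stage. Lemma 3 now proves the input bound in (8), and it keeps $|S_m|$ away from $\eta_m$. By (14), the solution continues until (7) occurs, or forever if it does not.

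*Step 3: Stage $N$, if reached, never ends.* We have $y_1'=-w\sigma(y_1)+z_1+f_1$ and $|z_1|\le\eta d_N$. Where $y_1\ne0$, (3) and (5) give

$$(|y_1|-\rho)'\le(\delta-w)\varphi(|y_1|)-(d_N-w)\varphi(\rho)+\eta d_N+\frac{(n+1)\bar R}T .$$

The right side is continuous in $\tau$. When $|y_1|=\rho$, it is at most

$$-\kappa d_N\varphi(\xi)+\eta d_N+\frac{(n+1)\bar R}T,$$

which is negative by (4) and (13). Thus $|y_1|-\rho$ cannot reach zero from below.

For $i<m$ and $S_i\neq0$, (15) and (16) give

$$|S_i|'\le\omega_i(\eta_{i+1}-|S_i|)+\frac{\eta\beta\omega_i}2+C_1d_N .$$

By (4) and (17), this is negative when $|S_i|$ is near $\eta_i$. Hence (7) cannot occur. The remaining claims follow from (14) and (2). ∎

**Proof of Theorem 2.** Theorem 1 gives "$\le$" in (10). If $U_K(\delta)\le g\delta^n$ on $[1,\Delta]$, then

$$\int_0^\infty\Big(\frac\delta{U_K(\delta)}\Big)^{1/m}d\delta\ge g^{-1/m}\ln\Delta .\tag{18}$$

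This gives "$\ge$" in (11), without the $o(1)$ term. By (18), the upper estimate in (11) implies "$\ge$" in (10). It remains to prove that estimate.

Fix $q\in(1,2]$ and $\xi<R'<\bar R<R$. Take $h$ from Proposition 1, and set

$$d_0=h,\qquad c_0=(d_0^n/\kappa)^{1/m},\qquad N=\lceil\log_q\Delta\rceil,\qquad\varepsilon=\frac{Z(R')}{c_0+N\kappa}.$$

Define $R_k$ by $Z(R_k)=\varepsilon(c_0+k\kappa)$ for $0\le k\le N$, and put

$$L_0=\frac{qAd_0}{\varepsilon c_0\varphi(\xi)^{1/m}},\qquad L_k=\frac{qAd_k}{\varepsilon\varphi(R_{k-1})^{1/m}}\quad(1\le k\le N).$$

Since $a_k=\kappa d_k$ for $k\ge1$, condition (S3) follows from

$$\int_{R_{k-1}}^{R_k}\frac{dr}{\varphi(r)}\ge\varphi(R_{k-1})^{1/m}\big(Z(R_k)-Z(R_{k-1})\big)=\frac{qAa_k}{L_k}.$$

As $\Delta\to\infty$ we have $\varepsilon\to0$. By uniform continuity on $[\xi,R']$,

$$\chi:=\max_{0\le k\le N}\frac{\varphi(R_k)}{\varphi(R_{k-1})}\longrightarrow1 .$$

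For large $\Delta$, therefore, $\chi<q$ and (S2) holds for $k\le N$. Complete the schedule for $k>N$. The resulting controller belongs to $\mathcal K_R$.

The product $a_jL_j^m\varphi(R_{j-1})$ equals $\kappa(qA/\varepsilon)^m$ for $j=0$, and $\kappa(qA/\varepsilon)^md_j^n$ for $1\le j\le N$. Also $\varphi(R_k)\le\chi^{k-j+1}\varphi(R_{j-1})$ for $j\le k\le N$. Summing a geometric series gives

$$\bar U_0\le B,\qquad\bar U_k\le Bd_k^n\quad(k\le N),\qquad B=\frac{q\kappa\chi}{1-\chi q^{-n}}\Big(\frac{qA}\varepsilon\Big)^m .$$

For $\delta\in[1,\Delta]$, let $k\le N$ be the least index with $d_k\ge q\delta$. Either $k=0$ or $d_k<q^2\delta$. Since $B\ge1$ for large $\Delta$, Proposition 1 yields $U_K(\delta)\le q^{2n}B\delta^n$. Finally,

$$\lim_{\Delta\to\infty}\frac{q^{2n}B}{(\ln\Delta)^m}=\frac{q^{3n}\kappa}{1-q^{-n}}\Big(\frac{\kappa A}{Z(R')\ln q}\Big)^m .$$

As $q\downarrow1$ and $R'\uparrow R$, the right side tends to $A^m/(nZ(R)^m)=(c_nZ(R))^{-m}$. ∎

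**Proof of Corollary 1.** Since $U_K$ is nondecreasing, (9) gives

$$\frac mn\,\delta^{n/m}\,U_K(\delta)^{-1/m}\le c_nZ(\infty),$$

which is the lower bound.

For the upper bound, fix $q=2$ and $\xi<R_0<\bar R$. Take $d_0=\max\{h,2\delta\}$ and $L_0=C_0d_0$, where $C_0\ge h$ satisfies $A/C_0<\int_\xi^{R_0}dr/\varphi(r)$. Complete the schedule. Proposition 1 with $N=0$ bounds the effort by $\max\{1,2\varphi(R_0)C_0^md_0^n\}$. ∎

**Proof of Corollary 2.** Clearly 3 implies 2, and 2 implies 1 by Theorem 1.

Assume 1. Fix $q=2$, $\bar R>\xi$ and $d_0=h$, and put $\ell_k=(F(d_k/4)/d_k)^{1/m}$. The integral in 1 over $[d_k/8,d_k/4]$ is at least $d_k/(64\ell_k)$, so $\sum d_k/\ell_k<\infty$.

A convergent positive series remains convergent after its terms are multiplied by a suitable sequence tending to infinity. We can thus choose positive $\tilde\ell_k=o(\ell_k)$ with $\sum d_k/\tilde\ell_k<\infty$. Set $L_k=C_0\min_{j\ge k}\tilde\ell_j$. This sequence is nondecreasing, and

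$$\sum_k\frac{d_k}{L_k}\le\frac1{C_0}\sum_kd_k\sum_{j\ge k}\frac1{\tilde\ell_j}\le\frac2{C_0}\sum_j\frac{d_j}{\tilde\ell_j}.$$

For large $C_0$, (S2) holds, and the equations $\int_{R_{k-1}}^{R_k}dr/\varphi(r)=2Ad_k/L_k$ define numbers $R_k\le\bar R$ satisfying (S3).

For large $\delta$, choose $k$ with $2\delta\le d_k<4\delta$. Then

$$U_K(\delta)\le2\varphi(\bar R)\,d_kL_k^m=o\big(F(d_k/4)\big)=o\big(F(\delta)\big).\qquad∎$$

**Proof of Theorem 3.** Let $\psi_0$ be smooth and convex, zero on $(-\infty,0]$ and positive on $(0,\infty)$. Put

$$\psi(r)=r^2+\sum_{j\ge1}k_j\,\psi_0(|r|-j).$$

The value $\psi(j)$ involves only $k_1,\dots,k_{j-1}$. We may therefore choose $k_j\ge0$ recursively so that

$$\psi(j+1)\ge H\big(j^2\psi(j)\big),\qquad j\ge1.\tag{19}$$

The function $\psi$ is smooth, even and convex, and $\psi(0)=0$. Plant (12) satisfies Assumption 2 with $\varphi(r)=r$ and $\theta_0=[1,0]^\top$.

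*Step 1: Known radius.* Let $\epsilon>0$. Use the design of Section III with $\gamma=0$ and $p(s)=\min\{s_+,1\}$. Choose $q$ near $1$ and $\bar R$ near $\xi$ so that $q(\bar R+\eta)\le(1+\epsilon)\xi$. For $\delta\ge h$, take $d_0=q\delta$, and choose $R_0$ and $L_0=C_0d_0$ as in the proof of Corollary 1. Run stage $0$ only, and set $u=0$ should it end.

In this stage $0\le w\le d_0$, so

$$|y_2|\le d_0(\bar R+\eta)\le(1+\epsilon)\xi\delta .$$

For radius at most $\delta$, convexity shows that the term $\theta_2\psi(x_2)$ adds at most $\delta\psi(y_2)$ to $|f_2|$. In the proof of Proposition 1 this changes only the bound on $E$. In particular, stage $0$ never ends. Hence, for large $\delta$,

$$U^*(\delta)\le C_\epsilon\delta^2+\delta\,\psi\big((1+\epsilon)\xi\delta\big).\tag{20}$$

Since $U^*$ is nondecreasing, it is finite everywhere.

*Step 2: Unknown radius.* We may assume $U_K(1)<\infty$, since otherwise the claim is trivial. Theorem 1 gives $M_K(1)>\xi$. So some pair of radius at most $1$ produces

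$$x_1(t_0)=\xi':=(1+2\epsilon)\xi$$

for some $t_0<T$ and $\epsilon>0$.

From $t_0$ on, replace that pair by $\theta=[\delta-1,1]^\top$ and $b=1$. For $\delta\ge1$ the new pair has radius at most $\delta$, and by causality $x(t_0)$ is unchanged. Put $Q=(\delta-1)\xi'$, with $\delta$ so large that $x_2(t_0)>-Q$.

Suppose $U_K(\delta)<\psi(Q)$. Then $\dot x_2>0$ whenever $x_2$ is near $-Q$, so $x_2>-Q$ on $[t_0,T)$. It follows that $\dot x_1\ge(\delta-1)(x_1-\xi')$, and hence $x_1\ge\xi'$ on $[t_0,T)$. This contradicts $x(t)\to0$. Therefore $U_K(\delta)\ge\psi(Q)$.

*Step 3: Comparison.* Use (20) with the $\epsilon$ of Step 2, and let $j=\lceil(1+\epsilon)\xi\delta\rceil$. For large $\delta$ we have $Q\ge j+1$ and $U^*(\delta)\le j^2\psi(j)$. By (19),

$$U_K(\delta)\ge\psi(j+1)\ge H\big(U^*(\delta)\big).\qquad∎$$

## V. Examples

The two plants simulated in [5] illustrate the roles of time variation and of mismatch.

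### Example 1: Benchmark

Consider

$$\dot x_1=x_2+\theta(t)x_1,\qquad\dot x_i=x_{i+1}\quad(1<i<n),\qquad\dot x_n=b(t)u .$$

Here $\varphi(r)=r$ and $Z(\infty)=m\xi^{-1/m}$. Formula (11) with $R=\infty$ becomes

$$\inf_K\sup_{1\le\delta\le\Delta}\frac{U_K(\delta)}{\delta^n}=(1+o(1))\,\frac{(n-1)!}{n^n}\,\xi\,(\ln\Delta)^{n-1}.$$

The benchmark in [5] has $n=3$. Every controller for it satisfies the sharp inequality

$$\int_0^\infty\sqrt{\frac{\delta}{U_K(\delta)}}\;d\delta\le\sqrt{\frac{27}{2\xi}} .$$

The logarithm disappears if $\theta$ is an unknown constant, in the spirit of [13]. Apply $u=0$ until the first time $t_1$ at which $|x_1-\xi|=\xi/2$ or $t=T/2$. Then $\theta=t_1^{-1}\ln(x_1(t_1)/\xi)$ is known exactly. Next apply the controller from Corollary 1, designed for initial states of size $3\xi/2$ and horizon $T/2$, and then $u=0$. The peak input is $O((1+|\theta|)^n)$.

### Example 2: Wing-Rock Model

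Consider the matched plant

$$\dot x_1=x_2,\qquad\dot x_2=b(t)u+\theta_1(t)x_1+\theta_2(t)x_2 ,$$

for which Assumption 2 fails. If $\theta=[\delta,0]^\top$, $b=1$ and $\|u\|_\infty<\delta\xi$, then $x_1$ never falls below $\xi$. Hence $U^*(\delta)\ge\xi\delta$.

In the coordinates (2), set $S=y_2+(1+3/T)y_1$ and $v=-S/(2S(0)-|S|)$. Since $y_1'=-y_1+S$, the state $y$ is bounded independently of $\theta$ while $|S|<2S(0)$. Thus $S'=bv+E$ with $|E|\le C(1+\delta)$, and Lemma 3 gives $U_K(\delta)\le C'(1+\delta)$. On this plant, one controller is within a constant factor of $U^*$ for all $\delta\ge1$.

## VI. Conclusions

For a class of strict-feedback plants with a mismatched time-varying parameter, dispensing with the radius has an unavoidable cost in input amplitude. Under Assumptions 1–3 the cost is described by the identity (10), which yields a factor of order $(\ln\Delta)^{n-1}$ over radii up to $\Delta$. With unrestricted smooth regressors the cost can be arbitrarily large, already in order two.

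The controller was built to establish sharpness. It uses exact state measurements, its input has finitely many jumps, and its design constants are conservative. The corresponding laws for input energy, and for polynomial regressors that violate Assumption 3, are not determined here.

## Appendix I: Proof of Lemma 1

The function $\zeta(s)=\int_0^s(\alpha-W)\,dr$ is continuous and nondecreasing. On the interval $I=\{s\in[0,s_*]:\zeta(s)<Z(\infty)\}$, define

$$X(s)=Z^{-1}(\zeta(s)),\qquad t(s)=\int_0^s\varphi(X(r))^{1/m}\,dr .$$

Then $X\ge\xi$ is nondecreasing and locally Lipschitz, and $t(s)$ is a locally bi-Lipschitz change of time. Regarding functions of $s$ as functions of $t$, we have

$$\dot X=(\alpha-W)\varphi(X),\qquad X(0)=\xi.\tag{21}$$

Apply $b=1$ and $\theta(t(s))=\alpha(s)\theta_0$, with $\theta=\alpha(s_*)\theta_0$ at all later times. The norm of $\theta$ is nondecreasing and at most $\Delta$.

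Freezing $\theta$ at a time $t'$ does not alter the input before $t'$. Hence $|u|\le U_K(\|\theta(t')\|)$ almost everywhere on $[0,t')$. Apply this for all rational $t'$. The monotone function $U_K(\|\theta(t)\|)$ has only countably many discontinuities, so

$$|u(t)|\le U_K(\|\theta(t)\|)\quad\text{for almost every }t.$$

For $1\le j\le n$, put

$$V_j=W^{(j-1)}\,\varphi(X)^{(n-j)/m},$$

where the derivatives of $W$ are taken with respect to $s$. These derivatives are nonnegative, $\varphi(X)$ is nondecreasing, and $ds/dt=\varphi(X)^{-1/m}$. Therefore $\dot V_j\ge V_{j+1}$ for $j\le m$. Moreover $u\ge-V_n$.

By Assumption 2, the states $x_2,\dots,x_n$ form a chain of integrators driven by $u$ and starting at zero. Descending induction gives $x_{j+1}\ge-V_j$ for $j=m,\dots,1$. Consequently,

$$\dot x_1\ge\alpha\,\phi_1^\top(x_1)\theta_0-W\varphi(X).$$

Subtracting (21) and using $\varphi(X)\le\phi_1^\top(X)\theta_0$, we get

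$$\frac d{dt}(x_1-X)\ge\alpha\,\big(\phi_1(x_1)-\phi_1(X)\big)^\top\theta_0 .$$

Since $\phi_1$ is locally Lipschitz and $x_1(0)=X(0)$, Grönwall's inequality gives $x_1(t(s))\ge X(s)$ for all $s\in I$ with $t(s)<T$.

Now $x_1(t)\to0$ as $t\to T$, whereas $X\ge\xi$. Hence $\sup_It(s)<T$. It follows that $x_1(t(s))$, and thus $X$, is bounded on $I$. So $\sup_I\zeta<Z(\infty)$, which forces $I=[0,s_*]$ by continuity. Finally,

$$\zeta(s_*)=Z(X(s_*))\le Z(M_K(\Delta)).\qquad∎$$

## Appendix II: Proof of Lemma 2

Let $s_0=(m!)^{1/m}$. Let $p_0$ be the $C^{m-1}$ function that vanishes for $s\le0$ and whose $m$th derivative is the indicator of $[0,s_0]$. On $[0,s_0]$ we have $p_0=s^m/m!\le1$. On $[s_0,\infty)$, $p_0$ is a polynomial of degree at most $m-1$ with values at least $1$.

Take a smooth $\Xi:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. For $D>s_0$, put

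$$p(s)=1+\big(p_0(s)-1\big)\,\Xi(s/D).$$

Leibniz's rule gives $|p^{(m)}|=O(1/D)$ on $[D,2D]$. For large $D$, therefore, $|p^{(m)}|\le1$ almost everywhere. Since $p\ge1$ on $[s_0,\infty)$,

$$\int_0^\infty(1-p)_+\,ds=s_0-\frac{s_0^{\,n}}{n!}=\frac mn\,s_0=A .$$

For $m=1$ the construction gives $p(s)=\min\{s_+,1\}$. ∎

## References

[1] Y. Song, Y. Wang, J. Holloway, and M. Krstić, "Time-varying feedback for regulation of normal-form nonlinear systems in prescribed finite time," *Automatica*, vol. 83, pp. 243–251, 2017.

[2] P. Krishnamurthy, F. Khorrami, and M. Krstić, "A dynamic high-gain design for prescribed-time regulation of nonlinear systems," *Automatica*, vol. 115, 108860, 2020.

[3] C. Hua, P. Ning, and K. Li, "Adaptive prescribed-time control for a class of uncertain nonlinear systems," *IEEE Trans. Autom. Control*, vol. 67, 2022.

[4] K. Chen and A. Astolfi, "Adaptive control for systems with time-varying parameters," *IEEE Trans. Autom. Control*, vol. 66, 2021.

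[5] H. Ye and Y. Song, "Robust adaptive prescribed-time control for parameter-varying nonlinear systems," arXiv:2210.12706, 2022.

[6] I. Karafyllis, M. Krstić, and A. Aslanidis, "Deadzone-adapted disturbance suppression control for strict-feedback systems," arXiv:2402.17222, 2024.

[7] T. Berger, A. Ilchmann, and E. P. Ryan, "Funnel control – a survey," arXiv:2310.03449, 2023.

[8] R. Aldana-López, R. Seeber, H. Haimovich, and D. Gómez-Gutiérrez, "On inherent limitations in robustness and performance for a class of prescribed-time algorithms," *Automatica*, vol. 158, 111284, 2023.

[9] O. F. Abdel Aal, J. Chen, J. Viola, and Y. Chen, "Fundamental limits of prescribed-time regulation: Gain budgets, accuracy frontiers, and arrival costs," arXiv:2610.17484, 2026.

[10] L.-L. Xie and L. Guo, "How much uncertainty can be dealt with by feedback?" *IEEE Trans. Autom. Control*, vol. 45, 2000.

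[11] M. French, "An analytical comparison between the nonsingular quadratic performance of robust and adaptive backstepping designs," *IEEE Trans. Autom. Control*, vol. 47, 2002.

[12] D. Ho, "Consistent model chasing is minimax optimal: The exact value of scalar adversarial adaptive control under large parametric uncertainty," arXiv:2608.13651, 2026.

[13] A. Feuer and G. C. Goodwin, "Linear deterministic adaptive control: Fundamental limitations?" *Systems & Control Letters*, vol. 49, pp. 5–8, 2003.

[14] P. Elias, "Universal codeword sets and representations of the integers," *IEEE Trans. Inf. Theory*, vol. 21, 1975.

[15] O. V. Lepskii, "On a problem of adaptive estimation in Gaussian white noise," *Theory Probab. Appl.*, vol. 35, 1990.

[16] M. Fu and B. R. Barmish, "Adaptive stabilization of linear systems via switching control," *IEEE Trans. Autom. Control*, vol. 31, 1986.
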